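# Vanilla policy gradient reaches stationarity at nearly the cost of one gradient estimate, without smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We use o-minimal geometry to bound the sample complexity of vanilla policy gradient (PG) when the expected return need not be smooth or gradient dominated. The method takes one trajectory per update and follows a predetermined step size schedule laid out like a Cantor set. For every $\beta>0$, it needs $\mathcal O(\epsilon^{-2}(\epsilon r)^{-\beta})$ trajectories to find a point within distance $r$ of which some average of gradients has norm at most $\epsilon$. The optimal dimension-free rate for this task is $r^{-1}\epsilon^{-3}$. On finite MDPs, our bound holds for ReLU network policies of any depth with weight decay, and without regularization whenever the scores are bounded. For $n$-layer networks with unrestricted, unregularized parameters, it holds with $\epsilon^{-2n}$ in place of $\epsilon^{-2}$. No algorithm can improve the exponent $2$. The hidden constant is not explicit, and it depends on the architecture and the size of the MDP.

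## 1 Introduction

Vanilla policy gradient (Williams, 1992; Baxter and Bartlett, 2001) is stochastic gradient ascent on the expected return. Yuan, Gower and Lazaric (2022) gave a general analysis of it. For expected Lipschitz and smooth (E-LS) policies, they showed that about $\delta_0L\nu/\epsilon^4$ trajectories suffice to reach a first-order stationary point (FOSP), that is, a gradient of norm $\mathcal O(\epsilon)$. Here $\delta_0$ is the initial gap, $L$ is the smoothness constant, and $\nu$ bounds the second moment of the gradient estimator.

Their bound is the cost $\nu/\epsilon^2$ of one accurate gradient estimate times the number $\delta_0L/\epsilon^2$ of iterations of exact PG. They also point out that multi-layer networks may violate E-LS unless the parameters are restricted. With ReLU units, $L$ can be infinite even on a bounded set. We ask whether the second factor, and with it smoothness, is needed for the policy classes in actual use.

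Our first contribution is a general theorem in which that factor is raised to an arbitrarily small power and smoothness is optional. We assume instead that the objective is *tame*, a property of functions built from finitely many algebraic operations, exponentials and case distinctions. The update rule is unchanged: there is no momentum, projection, mini-batching or variance reduction. The gain comes from the order in which large and small steps are taken.

Our second contribution is to apply the theorem to neural softmax policies trained by backpropagation, and to prove a lower bound with the same exponent of $\epsilon$. Table 1 summarizes the results.

**Table 1.** Number of trajectories. Our results are in bold, and $\beta>0$ is arbitrary. The first three bounds have explicit, dimension-free constants. Our upper bounds do not.

| Guarantee | Setting | Reference | Bound |
|---|---|---|---|
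| FOSP | E-LS, vanilla PG | Yuan et al. (2022) | $\epsilon^{-4}$ |
| FOSP | Smooth, variance reduction | Xu et al. (2020); Paczolay et al. (2026) | $\epsilon^{-3}$ |
| $(r,\epsilon)$-stationary | Lipschitz, online-to-non-convex method | Cutkosky et al. (2023) | $r^{-1}\epsilon^{-3}$ |
| $(r,\epsilon)$-stationary | Tame, vanilla PG | **Cor. 3.5** | $\epsilon^{-2}(\epsilon r)^{-\beta}$ |
| $(r,\epsilon)$-stationary | Networks with bounded scores or weight decay | **Cor. 4.2** | $\epsilon^{-2}(\epsilon r)^{-\beta}$ |
| $(r,\epsilon)$-stationary | Unrestricted $n$-layer networks | **Cor. 4.2** | $\epsilon^{-2n}(\epsilon r)^{-\beta}$ |
| Near a small Clarke subgradient | Networks with weight decay | **Prop. 4.3** | $\epsilon^{-2-\beta}$ |
| Lower bound | Log-linear policy, any algorithm | **Prop. 4.4** | $\epsilon^{-2}$ |

## 2 Preliminaries

**Markov decision process (MDP).** The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathcal P$, rewards $|\mathcal R(s,a)|\le\mathcal R_{\max}$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. A policy $\pi_\theta$ with $\theta\in\mathbb R^d$ has return $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)$. We maximize
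$$F(\theta)=J(\theta)-\tfrac\lambda2\|\theta\|^2,$$
where the weight decay $\lambda\ge0$ may be zero.

**Policy gradient.** From one trajectory of length $H$ we form the GPOMDP estimator
$$\hat g(\theta)=\sum_{t=0}^{H-1}\gamma^t\mathcal R(s_t,a_t)\sum_{k=0}^t\nabla\log\pi_\theta(a_k\mid s_k)-\lambda\theta .$$
The score $\nabla\log\pi_\theta$ is computed by backpropagation, with $\mathrm{ReLU}'(0)=0$. We write $g(\theta)$ for the mean of $\hat g(\theta)$ when $H=\infty$. Vanilla PG is the iteration
$$\theta_{t+1}=\theta_t+\eta_t\,\hat g(\theta_t),\qquad t=0,\dots,T-1, \tag{1}$$
with a fresh trajectory at every step.

**Stationarity.** Following Goldstein (1977), we call $\theta$ *$(r,\epsilon)$-stationary* if the convex hull of $\{g(\theta'):\|\theta'-\theta\|\le r\}$ contains a vector of norm at most $\epsilon$. If $g=\nabla F$ is $L$-Lipschitz, this implies $\|\nabla F(\theta)\|\le\epsilon+Lr$. Section 4.2 relates $g$ to the Clarke subdifferential.

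**Definability.** We fix an o-minimal structure on the real field (van den Dries, 1998), and "definable" refers to it. The applications use $\mathbb R_{\exp}$, which is o-minimal by Wilkie (1996). Its definable sets are those described by first-order formulas in $+,\times,<,\exp$ and real constants.

## 3 Non-convex optimization under a tameness assumption

### 3.1 Assumptions and step sizes

In this section $F$, $g$ and $\hat g$ need not come from an MDP. The first assumption replaces smoothness.

**Assumption 3.1 (Tameness).** The pair $(F,g)$ belongs to a *tame family* $(F_\omega,g_\omega)_{\omega\in\Omega}$. This means that $(\omega,\theta)\mapsto(F_\omega(\theta),g_\omega(\theta))\in\mathbb R\times\mathbb R^d$ is definable, each $F_\omega$ is continuous, and every definable curve $\theta(s)$ satisfies
$$\tfrac{d}{ds}F_\omega(\theta(s))=\langle g_\omega(\theta(s)),\theta'(s)\rangle\quad\text{for all but finitely many }s. \tag{2}$$

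Condition (2) is the chain rule of Bolte and Pauwels (2021), restricted to definable curves. We work with families so that one constant serves all MDPs of a given size.

**Assumption 3.2 (Moments and truncation).** There are $R\in(0,\infty]$ and $\Gamma>0$ such that, for all $\|\theta\|\le R$ and $p\ge2$,
$$\|g(\theta)\|\le\Gamma,\qquad (\mathbb E\|\hat g(\theta)\|^p)^{1/p}\le p\Gamma,\qquad \|\mathbb E\hat g(\theta)-g(\theta)\|\le\Gamma/\sqrt T .$$

**The Cantor schedule.** Fix integers $q\ge3$, $K\ge0$, $N\ge1$ and a number $\tau>0$. Put $\tau_k=\tau q^{-k}$.

- A *block of depth $K$*, or *leaf*, consists of $N$ iterations with step size $\tau_K/N$.
- A *block of depth $k<K$* consists of a block of depth $k+1$, then $N$ iterations with step size $(\tau_k-2\tau_{k+1})/N$, then another block of depth $k+1$.

The schedule is one block of depth $0$, so $T=(2^{K+1}-1)N$. In a block of depth $k$, the step sizes sum to $\tau_k$ and are at most $\tau_k/N$.

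The *radius* of a leaf starting at iteration $s$ is $\max_{s\le t\le s+N}\|\theta_t-\theta_s\|$. The output $\hat\theta$ is the first iterate of a leaf of smallest radius. Selecting it requires no extra samples.

### 3.2 Stationary point convergence

Our main theorem is deterministic. It applies to every sequence whose errors accumulate no faster than a random walk.

**Definition 3.3.** Let $\sigma>0$. A sequence $\theta_0,\dots,\theta_T$ with step sizes $\eta_t>0$ is a *$\sigma$-run* if, for all $s<t$, we have $\|g(\theta_s)\|\le\sigma$, $\ |F(\theta_t)-F(\theta_s)|\le\sigma\|\theta_t-\theta_s\|$, and
$$\Big\|\theta_t-\theta_s-\sum_{l=s}^{t-1}\eta_l\,g(\theta_l)\Big\|^2\le\sigma^2\sum_{l=s}^{t-1}\eta_l^2 . \tag{3}$$

Throughout, $\delta_0$ is a positive upper bound on $\sup F-F(\theta_0)$.

**Theorem 3.4.** Fix a tame family, $\alpha\in(0,\frac12]$ and an integer $q\ge3$. There is a constant $C$, depending only on these, with the following property. For every member of the family, all $K,N,\tau,\sigma$, and every $\sigma$-run with the Cantor schedule, the output $\hat\theta$ is $(\tau_K\epsilon_*,\epsilon_*)$-stationary, where
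$$\epsilon_*^2=C\,q^{\alpha K}\Big(\frac{\delta_0}{\tau}+\frac{\sigma^2}{N^{1-\alpha}}\Big). \tag{4}$$
Moreover, $F(\hat\theta)\ge F(\theta_0)-C\sigma^2\tau/N^{1-\alpha}$.

For a constant step size and one trajectory per update, Yuan et al. (2022, Cor. 4.6) obtain $\frac{\delta_0}{\eta T}+\frac{L\nu\eta}2$ plus a truncation error. Their two terms pull $\eta$ in opposite directions, which produces the rate $\epsilon^{-4}$. In (4), $\tau$ plays the role of $\eta T$, and the noise term contains neither $\tau$ nor $L$. The two terms can therefore be made small separately.

**Corollary 3.5.** Let $\beta\in(0,1]$, $r>0$, $0<\epsilon\le\Gamma$ and $X=\delta_0/(\epsilon r)$. Choose
$$\alpha=\tfrac\beta{18},\quad q=\lceil2^{1/\alpha}\rceil,\quad K=\lceil\log_q(4X^2)\rceil,\quad Q=q^{\alpha K},$$
$$\tau\in\Big[\frac{Q^2\delta_0}{\epsilon^2},\frac{2Q^2\delta_0}{\epsilon^2}\Big],\qquad N=\Big\lceil\Big(\frac{Q^2\Gamma}{\epsilon}\Big)^{2/(1-2\alpha)}\Big\rceil .$$
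Suppose that Assumptions 3.1 and 3.2 hold with $R>\|\theta_0\|$, and that either

1. $R>\|\theta_0\|+2\sqrt{\tau\delta_0}$, or
2. $F<F(\theta_0)-\delta_0$ on the sphere $\|\theta\|=R$.

There is $X_0$, depending only on the family and on $\beta$, such that the following holds when $X\ge X_0$. With probability at least $1-1/T$, all iterates of (1) have norm less than $R$, the output $\hat\theta$ is $(r,\epsilon)$-stationary, and $F(\hat\theta)\ge F(\theta_0)-\delta_0X^{-\beta/9}$. The number of samples satisfies
$$T\le4^{10}\Big(\frac\Gamma\epsilon\Big)^{2+\beta}\Big(\frac{\delta_0}{\epsilon r}\Big)^{\beta}. \tag{5}$$

Decreasing $r$ always enforces $X\ge X_0$, at the cost of a constant factor in (5). If $F$ is $L$-smooth, the choice $r=\epsilon/L$ gives $\|\nabla F(\hat\theta)\|\le2\epsilon$. The last factor of (5) is then $(\delta_0L/\epsilon^2)^\beta$, a small power of the iteration bound for exact PG.

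The proof rescales a block of the schedule and passes to a limit. Along the limit path, the objective cannot rise at an infinite rate at every point of a Cantor set of times. Hence every block contains a much smaller block in which the objective rises not much faster. Repeating this leads to a leaf in which the iterates hardly move. For large $q$ the Cantor set has small dimension, so the number of leaves is small.

## 4 Applications

### 4.1 Neural softmax policies

A *network* is a finite computation graph that maps $\theta$ and a feature vector $\phi(s)$ to one logit per action. Each node applies to earlier nodes either ReLU or an everywhere-defined analytic function that is definable in $\mathbb R_{\exp}$. The policy is the softmax of the logits. This allows tanh, sigmoid and SiLU units, max pooling, attention, and layer normalization with a positive offset. Tabular and log-linear policies are special cases.

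Let $G(R)$ be the supremum of $\|\nabla\log\pi_\theta(a\mid s)\|$ over all $s,a$ and $\|\theta\|\le R$. It is finite when $R$ is.

**Lemma 4.1.** Fix a network and the sizes $|\mathcal S|,|\mathcal A|$. The pairs $(F,g)$, indexed by $(\mathcal P,\mathcal R,\rho,\gamma,\lambda,\phi)$, form a tame family. If $(H+1)\gamma^{2H}\le1/T$, then Assumption 3.2 holds with
$$\Gamma=\sqrt\nu+\lambda R,\qquad \nu=\frac{G(R)^2\,\mathcal R_{\max}^2}{(1-\gamma)^3},$$
where $\lambda R$ is read as $0$ when $\lambda=0$.

The horizon required is $H=\mathcal O\big(\frac1{1-\gamma}\log\frac T{1-\gamma}\big)$.

**Corollary 4.2.** For every $\beta\in(0,1]$, vanilla PG with a Cantor schedule returns an $(r,\epsilon)$-stationary point with probability at least $1-1/T$, with the following numbers of trajectories, for $r\le1$ and small $\epsilon$.

- **(a) Bounded scores.** If $\lambda=0$ and $G(\infty)<\infty$, then for all $\epsilon\le\sqrt\nu$ with $\epsilon r\le\delta_0$,
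$$T\le C\Big(\frac{\nu}{\epsilon^2}\Big)^{1+\beta}\Big(\frac{\delta_0}{\epsilon r}\Big)^\beta,\qquad\delta_0=\frac{2\mathcal R_{\max}}{1-\gamma},$$
where $C$ depends only on the network, $|\mathcal S|$, $|\mathcal A|$ and $\beta$.
- **(b) Weight decay.** For any network and any fixed $\lambda>0$, $\ T=\mathcal O(\epsilon^{-2}(\epsilon r)^{-\beta})$.
- **(c) Unrestricted parameters.** If $\lambda=0$ and the network is a multi-layer perceptron with $n$ weight layers and Lipschitz activations, then $T=\mathcal O(\epsilon^{-2n}(\epsilon r)^{-\beta})$.

In each case, $F(\hat\theta)\ge F(\theta_0)-o(1)$ on the same event as $\epsilon\to0$.

In (a), the quantity $\nu/\epsilon^2$ is, up to a factor $2$, the largest batch allowed for a *single* update in Yuan et al. (2022, Cor. 4.7). Part (c) gives a polynomial guarantee in the setting that their discussion leaves open. The last assertion matters because a saturated softmax policy can be nearly stationary however poor its return is.

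### 4.2 Clarke stationarity

At a kink, backpropagation may return a vector outside the Clarke subdifferential $\partial F$. Random initialization removes this difficulty. Since a small radius is almost free in (5), we can also remove the averaging over nearby points.

**Proposition 4.3.** Let $\theta_0$ be drawn from a density with bounded support, and let $\tau$ avoid a finite set determined by the problem and by $q,K,N,H$.

1. Almost surely, $F$ is analytic near every iterate and $g(\theta_t)=\nabla F(\theta_t)$. Hence Corollary 4.2 holds with $\partial F$ in place of $g$.
2. If $\lambda>0$, then for every $\beta>0$ a Cantor schedule with $T=\mathcal O(\epsilon^{-2-\beta})$ returns, with probability at least $1-1/T$, a point within distance $\epsilon$ of some $\theta'$ with $\operatorname{dist}(0,\partial F(\theta'))\le2\epsilon$.

### 4.3 A lower bound

**Proposition 4.4.** There is a one-parameter log-linear policy on three states and three actions with the following property. For every $\lambda\ge0$ and $\epsilon\le1/28$, there are two MDPs such that any algorithm which, on both and with probability at least $3/4$, returns $\hat\theta$ with
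$$|F'(\hat\theta)|\le\epsilon\quad\text{and}\quad F(\hat\theta)\ge F(0)-\tfrac1{12}$$
needs at least $1/(1568\,\epsilon^2)$ trajectories.

## 5 Discussion

For a fixed architecture and MDP size, with bounded scores or weight decay, vanilla PG attains the best possible exponent of $\epsilon$ up to an arbitrarily small loss. Section 3 applies equally to SGD on a ReLU network with a finite training set and a definable smooth loss.

The result concerns exponents and does not tell us how to tune a practical run. The constant $C$ comes from a compactness argument, and we have no bound on its growth with the size of the model. We use moments of all orders, whereas the ABC assumption of Yuan et al. (2022) needs only the second. We do not know whether the factor $(\epsilon r)^{-\beta}$ can be made polylogarithmic, or whether the exponent $2n$ in Corollary 4.2(c) is necessary.

# Appendix

## A Related work

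**Sample complexity for smooth objectives.** In unrestricted dimension, $\epsilon^{-4}$ is optimal under bounded variance, and $\epsilon^{-3}$ is optimal under mean-squared smoothness (Arjevani et al., 2023). Rates near $\epsilon^{-2}$ are known for convex objectives, using recursive regularization (Allen-Zhu, 2018). They are also known for the optimality gap of variance-reduced PG under weak gradient domination (Fatkhullin et al., 2023; Cesani et al., 2026).

*Our contribution.* We need neither convexity nor gradient domination. The lower bounds do not contradict ours, because their hard instances grow with $1/\epsilon$ and so do not lie in one tame family.

**Nonsmooth objectives.** Cutkosky et al. (2023) obtained the optimal dimension-free rate $r^{-1}\epsilon^{-3}$ for Lipschitz functions. Kornowski and Shamir (2022) ruled out efficient dimension-free guarantees of the kind in Proposition 4.3(2). For tame functions, Davis et al. (2020) and Bolte and Pauwels (2021) proved asymptotic stationarity. The closest quantitative works are Lai and Song (2025) and Chzhen and Schechtman (2026). They follow the deterministic subgradient method along strata, and obtain diameter bounds and convergence rates, respectively.

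*Our contribution.* Our bound allows noise, unbounded parameters and any o-minimal structure. Its exponents do not depend on a stratification.

**Techniques.** Self-similar step sizes have been used to accelerate deterministic convex optimization (Agarwal et al., 2021; Altschuler and Parrilo, 2023). Differentiating a definable choice of bad points is the idea behind the gradient inequality of Kurdyka (1998). We apply it to bad configurations of $2^d$ points, so that the selection theorem of Fefferman and Shvartsman (2018) applies. Lemma C.1 is related to the stratification of limits of definable families by Schechtman (2024). Lemma C.2 uses the point removal argument of Young (1936), and Lemma C.3 uses Zygmund's classical argument for Dini derivatives. Proposition 4.3(1) follows an idea of Bianchi et al. (2022).

## B Auxiliary lemmas

We use the following standard facts from van den Dries (1998): definable choice, the dimension formula for fibres, and decomposition into $C^1$ cells. A $C^1$ cell in $\mathbb R^{d+1}$ is either the graph of a $C^1$ function or an open band over a $C^1$ cell in $\mathbb R^d$. In a definable family of subsets of $\mathbb R$, the number of components is uniformly bounded. In a definable family of functions of one variable, so is the number of pieces on which a function is $C^1$, monotone and of constant sign.

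Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $j$" means for a set of indices in the ultrafilter, and limits in $j$ are taken along it. Every bounded sequence then has a limit, and every statement either holds for most $j$ or fails for most $j$.

**Lemma B.1 (Marker and Steinhorn, 1994).** If $Y\subset\Omega\times\mathbb R^k$ is definable and $\omega_j\in\Omega$, then $\{y\in\mathbb R^k:(\omega_j,y)\in Y\text{ for most }j\}$ is definable.

This is the theorem that every type over $\mathbb R$ is definable, applied to the limit type of $(\omega_j)$.

**Lemma B.2 (Fefferman and Shvartsman, 2018, Thm. 1.2).** Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every set of at most $2^d$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $c_d\Lambda$-Lipschitz selection, where $c_d$ depends only on $d$.

**Lemma B.3 (Burkholder, 1991).** Martingale differences $w_l$ in $\mathbb R^d$ satisfy $\|\sum_lw_l\|_{L^p}\le p\,(\sum_l\|w_l\|_{L^p}^2)^{1/2}$ for $p\ge2$.

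**Lemma B.4.** Let $|f|\le b$ on an interval. Suppose that, apart from finitely many points, the interval splits into $m$ pieces on which $f$ is $C^1$, monotone and of constant sign. Then for $\mu\in(0,1]$, the set where $|f'|>\Lambda|f|^{1-\mu}$ has measure at most $mb^\mu/(\mu\Lambda)$.

*Proof.* Pieces on which $f=0$ contribute nothing. On any other piece, $|f|^\mu$ has total variation at most $b^\mu$. On the set in question, its derivative exceeds $\mu\Lambda$ in absolute value. ∎

## C Proof of Section 3

### C.1 Vector fields along cells

Fix members $(F_j,g_j)$ of a tame family, with parameters $\omega_j$, and a rational $\mu\in(0,1)$. Call $(p,b)\in\mathbb R^d\times\mathbb R$ *admissible at* $Z\in\mathbb R^{d+1}$ if for every $\kappa>0$ there are $\varrho,\Lambda>0$ such that the following holds for most $j$.

$(*)$ For any points $x_1,\dots,x_{2^d}$ with $\|(x_i,F_j(x_i))-Z\|\le\varrho$, there are vectors $\xi_1,\dots,\xi_{2^d}$ with
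$$\|\xi_i-p\|\le\kappa,\qquad|\langle\xi_i,g_j(x_i)\rangle-b|\le\kappa,\qquad\|\xi_i-\xi_k\|\le\Lambda\|x_i-x_k\|^{1-\mu}. \tag{6}$$

The admissible vectors at $Z$ form a linear space. Condition $(*)$ is first-order in $(\omega_j,Z,p,b,\kappa,\varrho,\Lambda)$. By Lemma B.1, admissibility is therefore a definable relation in $(Z,p,b)$.

**Lemma C.1.** There is a finite partition of $\mathbb R^{d+1}$ into $C^1$ cells all of whose tangent vectors are admissible.

*Proof. Step 1: curves.* Let $c$ be a definable $C^1$ curve. We claim that $c'(s)$ is admissible at $c(s)$ for all but finitely many $s$.

Otherwise the exceptional set contains an interval. Since an interval is uncountable, a single $\kappa$ witnesses non-admissibility at infinitely many $s$. Fix this $\kappa$. Let $Y(j,\varrho,\Lambda)$ be the set of $s$ at which $(*)$ fails for $Z=c(s)$ and $(p,b)=c'(s)$. It has at most $m$ components, with $m$ independent of $j,\varrho,\Lambda$.

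Fix $m+1$ of the points witnessed by $\kappa$, and let $\ell>0$ be their smallest mutual distance. For any $\varrho\le1$ and any $\Lambda$, all these points lie in $Y(j,\varrho,\Lambda)$ for some $j$. Two of them share a component, so $Y(j,\varrho,\Lambda)$ contains an interval $I$ of length $\ell$.

For $s\in I$, choose points $x_i(s)$ that violate $(*)$, definably in $(s,\omega_j,\varrho,\Lambda)$. The coordinates of $(x_i,F_j(x_i))-c$ are bounded by $\varrho$, and those of $x_i-x_k$ by $2\varrho$. Apply Lemma B.4 to the former with exponent $1$ and to the latter with exponent $\mu$. Outside a subset of $I$ of measure at most $C(\varrho/\kappa+1/\Lambda)$, we get for all $i,k$
$$\|(x_i,F_j(x_i))'-c'\|\le\kappa,\qquad\|x_i'-x_k'\|\le\Lambda\|x_i-x_k\|^{1-\mu}.$$
Here $C$ does not depend on $j,\varrho,\Lambda$. Take $\varrho$ small and $\Lambda$ large, so that the excluded measure is less than $\ell$. By (2), the vectors $\xi_i=x_i'(s)$ then satisfy (6) at some $s\in I$. This contradicts the choice of the points $x_i(s)$.

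*Step 2: cells.* We partition any $C^1$ cell $M$ as required, by induction on $k=\dim M$. The case $k=0$ is trivial. For $k\ge1$, take a definable $C^1$ chart $\varphi:U\to M$ with $U\subset\mathbb R^k$ open. By Step 1, the set where $\partial_i\varphi$ is not admissible meets each line in the $i$-th direction in a finite set, so it has dimension less than $k$.

By linearity, the set $B\subset M$ of points with a non-admissible tangent vector also has dimension less than $k$. Split $M\setminus B$ and $B$ into $C^1$ cells. Tangent vectors to the cells in $M\setminus B$ are tangent to $M$, hence admissible. The induction hypothesis applies to the cells in $B$. ∎

### C.2 Limits of rescaled runs

The *duration* of a run is the sum of its step sizes. Given a $\sigma$-run of duration $u$ and a number $E>0$, put $\ell=\sqrt{Eu}$ and
$$\tilde F(x)=\frac{F(\theta_0+\ell x)-F(\theta_0)}E,\qquad\tilde g(x)=\frac\ell E\,g(\theta_0+\ell x).$$
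These pairs form a tame family, with $(\theta_0,\ell,E)$ as additional parameters. The *rescaled run* is defined at the grid times $t_k=u^{-1}\sum_{l<k}\eta_l\in[0,1]$ by
$$x(t_k)=\frac{\theta_k-\theta_0}\ell,\qquad z(t_k)=\tilde F(x(t_k)),\qquad y(t_k)=\sum_{l<k}(t_{l+1}-t_l)\,\tilde g(x(t_l)).$$
We extend it to $[0,1]$ by rounding time down to the grid.

We write $\Delta$ for the increment over a time interval and $h$ for the length of that interval. If the step sizes are at most $\bar\eta$, then $\sum\eta_l^2\le\bar\eta^{1-\alpha}(\sum\eta_l)^{1+\alpha}$. So (3) gives, between grid times,
$$\|\Delta x-\Delta y\|^2\le\frac{\sigma^2\bar\eta^{1-\alpha}u^\alpha}{E}\,h^{1+\alpha}. \tag{7}$$

**Lemma C.2.** Let $\alpha\in(0,\frac12]$. Let $(x_j,y_j,z_j)$ be rescaled runs from one tame family, with mesh tending to $0$ and $z_j(1)\le1$. Suppose that, between any two grid times,
$$\|\Delta x_j\|^2\le2h(\Delta z_j+h^\alpha),\qquad\|\Delta x_j-\Delta y_j\|^2\le\varepsilon_jh^{1+\alpha}, \tag{8}$$
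where $\varepsilon_j\le1$ and $\varepsilon_j\to0$. Then the following hold.

1. The pointwise limits $x,z$ exist, and satisfy $\Delta z\ge-h^\alpha$ and $\|\Delta x\|^2\le8h$.
2. Let $S\subset[0,1]$ be uncountable, with $z(t)-z(s)\le6(t-s)^\alpha$ for all $s<t$ in $S$. Then there are $s\in S$, a sequence $t\downarrow s$ in $S$, and $v\in\mathbb R^d$ such that
$$\frac{x(t)-x(s)}{t-s}\to v,\qquad\frac{z(t)-z(s)}{t-s}\to\|v\|^2 .$$

*Proof.* By (8), $\Delta z_j\ge-h^\alpha$. Since $z_j(0)=0$ and $z_j(1)\le1$, we get $-1\le z_j\le2$, and then $\|\Delta x_j\|^2\le8h$. This proves part 1.

For part 2, choose a rational $\mu\in(0,1)$ with $\chi:=(1+\alpha)(1-\mu/2)>1$. Apply Lemma C.1 to the rescaled pairs, and write $Z=(x,z)$. Some cell $M$ contains $Z(t)$ for uncountably many $t\in S$. A subset of $\mathbb R$ has only countably many points isolated from the right. Hence there are $s\in S$ and a sequence $t\downarrow s$ in $S$ with $Z(s),Z(t)\in M$. Increments below are over $[s,t]$ unless another interval is indicated.

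*Step 1.* We claim that every $(p,b)$ tangent to $M$ at $Z(s)$ satisfies
$$\langle p,\Delta x\rangle-bh=o(h+\|\Delta x\|). \tag{9}$$
Fix $\kappa>0$, and take $\varrho,\Lambda$ from the definition of admissibility. Fix $t$ close to $s$. For most $j$, the interval $[s,t]$ rounded to the grid has length $h_j\in[h/2,2h]$, and $\Delta z_j\le7h^\alpha$. At each of its grid times, $z_j$ lies between $z_j(s)-h_j^\alpha$ and $z_j(t)+h_j^\alpha$, and $x_j$ is within $\sqrt{8h_j}$ of $x_j(s)$. So for $t$ close enough to $s$ and most $j$, all these points $(x_j,z_j)$ are within $\varrho$ of $Z(s)$.

Apply Lemma B.2 to these grid times, with the pseudometric $\|x_j(\cdot)-x_j(\cdot)\|^{1-\mu}$ and the convex sets given by the first two conditions in (6). We obtain vectors $\xi(t_l)$ that satisfy (6) with $c_d\Lambda$ in place of $\Lambda$. By the second condition in (6), the sum
$$\Sigma=\sum_l\langle\xi(t_l),\,y_j(t_{l+1})-y_j(t_l)\rangle$$
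satisfies $|\Sigma-bh_j|\le\kappa h_j$.

Now remove the interior grid times from this Riemann sum one at a time. Suppose that $k\ge1$ of them remain, and that they cut the interval into $I_0,\dots,I_k$. Put $e_i=\Delta_{I_i}z_j+2|I_i|^\alpha\ge|I_i|^\alpha$. By (8),
$$\|\Delta_{I_i}x_j\|^2,\ \|\Delta_{I_i}y_j\|^2\le6|I_i|e_i .$$
By telescoping and concavity,
$$\sum_ie_i\le7h^\alpha+2(k+1)^{1-\alpha}h_j^\alpha\le Ck^{1-\alpha}h^\alpha .$$
By Cauchy–Schwarz, some $i\in\{1,\dots,k\}$ satisfies
$$(|I_{i-1}|+|I_i|)(e_{i-1}+e_i)\le\frac{4h_j\sum_le_l}{k^2}\le C(h/k)^{1+\alpha}.$$
Removing the point between $I_{i-1}$ and $I_i$ changes the sum by at most
$$c_d\Lambda\,\|\Delta_{I_{i-1}}x_j\|^{1-\mu}\,\|\Delta_{I_i}y_j\|\le C\Lambda(h/k)^\chi .$$
Since $\chi>1$, summing over $k$ gives $|\Sigma-\langle\xi_0,\Delta y_j\rangle|\le C\Lambda h^\chi$, where $\xi_0$ is the vector at the first grid time. We have $\|\xi_0-p\|\le\kappa$, and $\Delta y_j\to\Delta x$ by (8). Taking the limit in $j$,
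$$|\langle p,\Delta x\rangle-bh|\le\kappa(h+\|\Delta x\|)+C\Lambda h^\chi .$$
Letting $t\downarrow s$ and then $\kappa\to0$ proves (9).

*Step 2.* Pass to a subsequence along which $(h,\Delta x)/\|(h,\Delta x)\|$ converges to a unit vector $(a,p)$. The cell $M$ lies over a $C^1$ cell $M'\subset\mathbb R^d$ that contains $x(s)$ and all the points $x(t)$. So $p$ is tangent to $M'$ at $x(s)$. By (9),
$$\|p\|^2=ab\quad\text{whenever $(p,b)$ is tangent to $M$ at $Z(s)$.}$$
If $M$ were a band, every $b$ would be allowed, which forces $a=0$ and $p=0$. Hence $M$ is the graph of a $C^1$ function $f$, and $b=df(p)$. Also $a>0$, since $a=0$ would again give $p=0$. With $v=p/a$, we obtain $\Delta x/h\to v$ and $\Delta z/h\to df(v)=b/a=\|v\|^2$. ∎

### C.3 An ascent inequality

**Lemma C.3.** For a tame family and $\alpha\in(0,\frac12]$, there is $C_1$ with the following property. For every $\sigma$-run with step sizes at most $\bar\eta$, and all $s<t$,
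$$\frac{\|\theta_t-\theta_s\|^2}{2u}\le F(\theta_t)-F(\theta_s)+C_1\sigma^2\bar\eta^{1-\alpha}u^\alpha,\qquad u=\sum_{l=s}^{t-1}\eta_l .$$

*Proof.* Define the *defect* of a piece of a run as $\|\theta_t-\theta_s\|^2/(2u)-(F(\theta_t)-F(\theta_s))$. Suppose the lemma is false. Then there are runs for which the largest ratio $m_j$ of the defect to $\sigma^2\bar\eta^{1-\alpha}u^\alpha$, over all pieces, tends to infinity. Replace each run by a piece attaining the maximum. Write $u$ for its duration, $A>0$ for its defect and $\Delta\theta$ for its displacement.

Definition 3.3 gives $\|\Delta\theta\|\le2\sigma u$, and hence $A\le4\sigma^2u$. Thus $m_j\le4(u/\bar\eta)^{1-\alpha}$, so $\bar\eta/u\to0$.

Rescale with $E=\max\{A,\|\Delta\theta\|^2/u\}$. The first inequality in (8) holds by maximality of $m_j$. The second holds with $\varepsilon_j=1/m_j$, by (7). We also have $\|x_j(1)\|\le1$, $z_j(1)\le\frac12$, and
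$$\|x_j(1)\|^2-z_j(1)=A/E+\tfrac12\|x_j(1)\|^2\ge\tfrac12 .$$
So Lemma C.2 applies. Let $w=x(1)$ and
$$\psi(t)=z(t)-2\langle w,x(t)\rangle+(\|w\|^2+\tfrac14)\,t .$$
Then $\psi(0)=0$, $\psi(1)\le-\frac14$, and $\Delta\psi\ge-7h^\alpha$ on every interval.

For $c\in(-\frac14,0)$, let $s_c=\sup\{t:\psi(t)\ge c\}$. The bound on $\Delta\psi$, applied to the left of $s_c$, gives $\psi(s_c)\ge c$, so $s_c<1$. Applied to the right of $s_c$, it gives $\psi(s_c)\le c$. Hence $\psi(s_c)=c$, the set $S=\{s_c\}$ is uncountable, and $\psi$ is decreasing on $S$.

Between points of $S$ we therefore have $\Delta z\le2\|\Delta x\|\le6h^\alpha$. Lemma C.2 gives a sequence in $S$ along which $\Delta\psi/h\to\|v-w\|^2+\frac14>0$. This is impossible, since $\psi$ decreases on $S$. ∎

### C.4 Passing to a smaller block

Write $\Delta_BF$ for the change of $F$ over a block $B$.

**Lemma C.4.** For a tame family, $\alpha\in(0,\frac12]$ and $q\ge3$, there is an integer $D\ge1$ with the following property. Consider a $\sigma$-run with the Cantor schedule and $N\ge D$. Let $B$ be a block of depth $k\le K-D$, and let
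$$E\ge\max\{\Delta_BF,\ D\sigma^2\tau_kN^{\alpha-1}\}.$$
Then, for some $1\le l\le D$, the block $B$ contains a block $B'$ of depth $k+l$ with $\Delta_{B'}F\le q^{-(1-\alpha)l}E$.

*Proof.* Suppose there is a counterexample for every $D=j$. Rescale its block $B$ with its value of $E$. The mesh is at most $1/j$, and $z_j(1)\le1$. Lemma C.3 and (7), with $\bar\eta=\tau_k/N$, give
$$\|\Delta x_j\|^2\le2h\big(\Delta z_j+\tfrac{C_1}jh^\alpha\big),\qquad\|\Delta x_j-\Delta y_j\|^2\le\tfrac1jh^{1+\alpha}.$$
So for $j\ge C_1$ the hypotheses of Lemma C.2 hold with exponent $\alpha$. Since $h\le1$, they also hold with
$$\alpha'=\min\{\alpha,\ 1/(3\log_3q)\}.$$
The limit $z$ is nondecreasing, and its total increment is at most $1$.

The sub-blocks of relative depth $l$ occupy the level-$l$ intervals $I_w$ of the Cantor set with ratio $1/q$. Here $w\in\{0,1\}^l$, with $0$ for left and $1$ for right. For $j\ge l$, the endpoints of these intervals are grid times. Since the conclusion of the lemma fails for every $j$,
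$$\Delta_{I_w}z\ge q^{-(1-\alpha)l}\qquad\text{for all }l\ge1\text{ and }w\in\{0,1\}^l. \tag{10}$$

Define *good* words recursively. The empty word is good. If $w$ is good, consider the four words $wb_1b_20$, and declare good the two on whose intervals $z$ has the smallest increments. Each of these two increments is at most $\frac13\Delta_{I_w}z$. So good words of length $3n$ have increment at most $3^{-n}$. Let $S$ be the set of points that lie in a good interval of level $3n$ for every $n$. It is uncountable.

Take $s<t$ in $S$. Let $w$, of length $3n$, be the longest good word with $s,t\in I_w$. The two points lie in different intervals of level $3n+3$, so
$$q^{-3n-3}\le t-s\le q^{-3n}.$$
It follows that $z(t)-z(s)\le3^{-n}\le3(t-s)^{\alpha'}$. Thus $S$ satisfies the hypothesis of Lemma C.2(2).

On the other hand, $s\in I_{wb_1b_20}$ for some $b_1,b_2$, and $t$ lies to the right of $I_{wb_1b_2}$. Hence $I_{wb_1b_21}\subset[s,t]$. By monotonicity and (10),
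$$z(t)-z(s)\ge q^{-(1-\alpha)(3n+3)}\ge q^{-3}(t-s)^{1-\alpha}.$$
So $(z(t)-z(s))/(t-s)\to\infty$ whenever $t\downarrow s$ in $S$. This contradicts Lemma C.2(2). ∎

### C.5 Proof of Theorem 3.4

The bound on $F(\hat\theta)$ is Lemma C.3 with $\bar\eta=\tau/N$, provided $C\ge C_1$.

Put $e^2=q^{\alpha K}(\delta_0/\tau+\sigma^2N^{\alpha-1})$. We first show that some leaf has radius at most $C'\tau_Ke$, where $C'$ depends only on $C_1$, $D$ and $q$. If $N<D$, this is immediate, because every leaf has radius at most $2\sigma\tau_K$ and $e\ge\sigma/\sqrt D$.

Let $N\ge D$, and put
$$E_k=q^{-(1-\alpha)k}\big(\delta_0+D\sigma^2\tau N^{\alpha-1}\big).$$
Then $E_k\ge D\sigma^2\tau_kN^{\alpha-1}$ for all $k$, and the whole run has $\Delta F\le E_0$. Apply Lemma C.4 repeatedly. We reach a block $B$ of some depth $k>K-D$ with $\Delta_BF\le E_k$.

Let $\theta_s$ be the first iterate of $B$, and let $\theta_t$ be an iterate of its first leaf, endpoint included. Lemma C.3, applied from $t$ to the end of $B$, gives $F(\theta_t)-F(\theta_s)\le(1+C_1)E_k$. Applied from $s$ to $t$, it then gives
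$$\|\theta_t-\theta_s\|^2\le2\tau_K(1+2C_1)E_k\le2(1+2C_1)\,q^DD\,\tau_K^2e^2 ,$$
because $E_k\le q^DE_K$ and $E_K\le D\tau_Ke^2$. This proves the claim.

The selected leaf therefore has radius at most $C'\tau_Ke$. Its step size is $\tau_K/N$, so (3) gives
$$\Big\|\frac1N\sum_{t\text{ in the leaf}}g(\theta_t)\Big\|\le C'e+\frac\sigma{\sqrt N}\le(C'+1)e .$$
The theorem follows with $C=\max\{C_1,(C'+1)^2\}$. ∎

### C.6 Proof of Corollary 3.5

*Parameters.* We have $2^K\le Q$ and $X^{2\alpha}\le Q\le(4qX^2)^\alpha\le4X^{2\alpha}$. Since $2/(1-2\alpha)\le2+8\alpha$,
$$T\le2QN\le4Q^9(\Gamma/\epsilon)^{2+8\alpha},$$
which gives (5).

Let $\sigma=\sqrt2\,\Gamma(1+18\mathrm e\log^2T)$. As $X\to\infty$, both $Q$ and $N\ge Q^4$ tend to infinity, and eventually $T\le N^2$. So we can choose $X_0$, depending only on $C$ and $\alpha$, such that $X\ge X_0$ implies $Q\ge2C$ and $\sigma^2\le\Gamma^2N^\alpha$. Then
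$$\sigma^2N^{\alpha-1}\le\epsilon^2/Q^4,\qquad C\sigma^2\tau N^{\alpha-1}\le\delta_0/Q. \tag{11}$$

*Noise.* Let $t^*$ be the first index with $\|\theta_{t^*}\|\ge R$, or $\infty$ if there is none. For $l<t^*$, let $w_l=\hat g(\theta_l)-\mathbb E[\hat g(\theta_l)\mid\theta_l]$, and let $w_l=0$ otherwise. Then $\|w_l\|_{L^p}\le2p\Gamma$. Apply Lemma B.3 and Markov's inequality with $p=3\log T$, and take a union bound over at most $T^2$ pairs. With probability at least $1-1/T$,
$$\Big\|\sum_{l=s}^{t-1}\eta_lw_l\Big\|\le2\mathrm ep^2\,\Gamma\Big(\sum_{l=s}^{t-1}\eta_l^2\Big)^{1/2}\qquad\text{for all }s<t .$$
By Cauchy–Schwarz, the bias contributes at most $\Gamma(\sum\eta_l^2)^{1/2}$. On this event, (3) holds with $\sigma/\sqrt2$ for all $s<t\le\min\{t^*,T\}$. Also, $F$ is $\Gamma$-Lipschitz on the ball, by continuity and (2) along segments.

*The iterates stay in the ball.* Suppose that $t^*\le T$ on this event. Shorten the last step size so that the run ends at a point $\theta'$ with $\|\theta'\|=R$. Splitting off this last step in (3) shows that the shortened sequence is a $\sigma$-run. Lemma C.3 and (11) give
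$$\|\theta'-\theta_0\|^2\le2\tau\big(F(\theta')-F(\theta_0)+\delta_0\big).$$
The right side is at most $4\tau\delta_0$, which contradicts condition 1. Under condition 2 it is negative, which is also a contradiction. Hence $t^*>T$, and the whole sequence is a $\sigma$-run.

*Conclusion.* Theorem 3.4 and (11) give $\epsilon_*^2\le CQ(Q^{-2}+Q^{-4})\epsilon^2\le\epsilon^2$. The radius satisfies
$$\tau_K\epsilon_*\le2q^{-(1-2\alpha)K}\delta_0/\epsilon\le2q^{-K/2}Xr\le r .$$
Finally, $F(\hat\theta)\ge F(\theta_0)-\delta_0/Q$, and $Q\ge X^{\beta/9}$. ∎

## D Proof of Section 4

### D.1 Proof of Lemma 4.1

*Tameness.* Let $o(\theta)\in\mathbb R^{\mathcal S\times\mathcal A}$ be the logits, and let $W(\theta)$ be their Jacobian as computed by backpropagation. Let $\mathcal J(o)=\rho^\top(I-\gamma\mathcal P_\pi)^{-1}\mathcal R_\pi$ be the return of the tabular softmax policy $\pi$ with logits $o$. It is analytic in $o$, and $J=\mathcal J\circ o$.

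The backpropagated score is $W(\theta)^\top$ times the tabular score. So the policy gradient theorem for $\mathcal J$ gives
$$g(\theta)=W(\theta)^\top\nabla\mathcal J(o(\theta))-\lambda\theta .$$
All these maps are definable in $\mathbb R_{\exp}$, jointly with the data of the MDP.

Along a definable curve, the derivative of each node equals its backpropagated derivative at all but finitely many points. This follows by induction over the nodes. For an analytic node it is the usual chain rule. For a ReLU node, the curve splits into finitely many pieces on which the input is positive, negative or identically zero, and the claim holds on each piece. This proves (2).

*Moments.* Write $G=G(R)$. The scores along a trajectory are martingale differences, as in Yuan et al. (2022), because tabular scores have conditional mean zero. The sum of the first $t+1$ scores therefore has $L^2$ norm at most $G\sqrt{t+1}$. By Lemma B.3, its $L^p$ norm is at most $pG\sqrt{t+1}$.

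Cauchy–Schwarz gives $\sum_t\gamma^t\sqrt{t+1}\le(1-\gamma)^{-3/2}$. By Minkowski's inequality, $\|g\|\le\Gamma$ and $\|\hat g\|_{L^p}\le p\Gamma$. Since $t+1\le(H+1)(t-H+1)$ for $t\ge H$, the bias is at most $\gamma^H\sqrt{(H+1)\nu}\le\Gamma/\sqrt T$. ∎

### D.2 Proof of Corollary 4.2

Let $\|\theta_0\|\le R_0$, and take $\delta_0=2\mathcal R_{\max}/(1-\gamma)+\lambda R_0^2/2$. We apply Lemma 4.1 and Corollary 3.5, decreasing $r$ if necessary so that $X\ge X_0$.

(a) Take $R=\infty$ and $\Gamma=\sqrt\nu$. Condition 1 holds.

(b) Take $R=3\sqrt{\delta_0/\lambda}>R_0$. On the sphere of radius $R$,
$$F\le F(\theta_0)+\delta_0-\lambda R^2/2<F(\theta_0)-\delta_0,$$
so condition 2 holds. The constant $\Gamma$ does not depend on $\epsilon$ or $r$. Use (5) with $\beta/2$ in place of $\beta$.

(c) The input to layer $l$ has norm $\mathcal O((1+R)^{l-1})$. The derivative of the logits with respect to the output of layer $l$ has norm $\mathcal O((1+R)^{n-l})$. Hence $G(R)=\mathcal O((1+R)^{n-1})$.

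Apply Corollary 3.5 with an exponent $\beta'$ and with $R=R_0+3\sqrt{\tau\delta_0}=\mathcal O(Q/\epsilon)$. This is not circular, since $\tau$ does not depend on $\Gamma$. Condition 1 holds, and
$$\Gamma/\epsilon=\mathcal O(Q^{n-1}\epsilon^{-n}),\qquad Q=\mathcal O\big((\epsilon r)^{-\beta'/9}\big).$$
For $\beta'$ small enough in terms of $\beta$ and $n$, (5) gives the claim. ∎

### D.3 Proof of Proposition 4.3

*Part 1.* Decompose $\mathbb R^d$ into finitely many cells on which every ReLU input, at every state, has constant sign. The open cells are connected, and their union has null complement. On each open cell, $F$ is analytic, $g=\nabla F$, and $\hat g$ is analytic for each of the finitely many trajectories of length $H$.

Fix an open cell, a point in it and a trajectory. At that point, $\det(I+\eta\,\mathrm D\hat g)$ is a nonzero polynomial in $\eta$. So for all but finitely many $\eta$, this determinant is a nonzero analytic function on the cell, and it vanishes only on a null set.

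Each step size is a fixed multiple of $\tau$. Hence, for all but finitely many $\tau$, every update map is a local diffeomorphism almost everywhere. Preimages of null sets under such maps are null. There are finitely many sequences of trajectories, so for almost every $\theta_0$ all iterates lie in open cells. The certificate in the proof of Theorem 3.4 is an average of $g$ over iterates, and is therefore an average of true gradients.

*Part 2.* Take $R$ as in Corollary 4.2(b). Let $\mathcal G$ be the graph of $\partial F$ over the ball of radius $R+1$, which is compact. For $0<r\le1$, let $m(r)$ be the supremum of $\operatorname{dist}((\theta,v),\mathcal G)$ over all
$$\|\theta\|\le R,\qquad v\in\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le r}\partial F(\theta').$$
The map $\partial F$ is upper semicontinuous with compact convex values, so $m(r)\to0$ as $r\to0$ by compactness.

On a bounded ball, $F$ is a composition of ReLU and analytic functions restricted to compact boxes, so it is globally subanalytic. The same is then true of $m$. By its Puiseux expansion, there is $c>0$ with $m(r)\le r^c$ for small $r$. Apply part 1 and Corollary 4.2(b) with $r=\epsilon^{1/c}$ and exponent $\beta/(1+1/c)$. ∎

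### D.4 Proof of Proposition 4.4

Let $\gamma=\frac12$. The initial state has reward $0$. The other two states are absorbing, with rewards $+1$ and $-1$. From the initial state, the three actions lead to the state with reward $+1$ with probabilities $\frac{1+b}2$, $\frac{1-b}2$ and $1$, and otherwise to the state with reward $-1$. The two MDPs have $b=\pm14\epsilon$. The logits are $(\theta,-\theta,0)$. Then
$$J(\theta)=\frac{1+2b\sinh\theta}{1+2\cosh\theta},\qquad J'(\theta)=\frac{2b(2+\cosh\theta)-2\sinh\theta}{(1+2\cosh\theta)^2},\qquad F(0)=\tfrac13 .$$

Let $b>0$. For $\theta\le-2$, we have $F(\theta)\le1/(1+2\cosh2)<\frac14$. For $-2\le\theta\le0$, we have $F'(\theta)\ge6b/(1+2\cosh2)^2>\epsilon$. So a valid output is positive. By symmetry, it is negative when $b<0$.

The algorithm thus identifies the sign of $b$ with probability at least $\frac34$. By Pinsker's inequality, the Kullback–Leibler divergence between its observations in the two MDPs is at least $\frac12$. Only the first transition of a trajectory depends on $b$. It contributes at most $|b|\log\frac{1+|b|}{1-|b|}\le4b^2$, since $|b|\le\frac12$. Hence $T\ge1/(8b^2)=1/(1568\,\epsilon^2)$. ∎
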